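# Truncate the Kernel: A Short Proof That Gradient-regularized GAN Discriminators Are Polyharmonic Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Asokan and Seelamantula (2023b) identified the optimal discriminator of a Wasserstein GAN with an $m$th-order gradient penalty. It is the convolution of the difference of the two densities with a polyharmonic kernel, plus a polynomial of degree less than $m$. We give a short, self-contained proof for every order $m$ and dimension $n$, with no smoothness or support assumption on the densities. We truncate the kernel at radius $R$ and bound the $m$th derivatives of the error by the gradient penalty, using the Cauchy–Schwarz inequality once. The proof needs no Fourier transform, density theorem, Liouville theorem or reproducing-kernel theory. The same truncation settles when a minimizer exists and gives the least-squares variant. We also correct the scope of the statement: the polynomial clause holds for all densities exactly when the penalty is integrated over $\mathbb R^n$ or $n=1$.

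## 1 Introduction

In a generative adversarial network (GAN) (Goodfellow et al., 2014), a discriminator $D$ compares the data density $p_d$ with the density $p_g$ of generated samples. The generator is trained on the output of $D$, so a formula for the best discriminator describes what the generator learns from.

**Gradient Penalties and GANs:** The Wasserstein GAN (WGAN) of Arjovsky et al. (2017) imposes a Lipschitz bound on $D$, which Gulrajani et al. (2017) relaxed to a penalty. Mroueh et al. (2018) and Asokan and Seelamantula (2023a) connected quadratic first-order penalties with elliptic equations. Asokan and Seelamantula (2023b), henceforth **AS**, treated penalties of any order, for both the Wasserstein loss (Poly-WGAN) and the least-squares loss (Poly-LSGAN). Their main result, Theorem 3.1, gives the optimal Poly-WGAN discriminator in closed form.

**Polyharmonic Splines:** The same penalty defines the splines of Duchon (1977) and Meinguet (1979). Their theory is usually developed for point data and $2m>n$, through generalized Fourier transforms and reproducing kernels (Wendland, 2005).

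### 1.1 Our Motivation

A first variation shows that an optimal discriminator satisfies $(-\Delta)^mD=\mu$, where $\mu$ is a multiple of $p_d-p_g$. If $\Phi$ is the fundamental solution, then $\Phi*\mu$ solves the same equation. The difficulty is to show that $D-\Phi*\mu$ is a polynomial of degree less than $m$. The equation alone does not imply this, since $\Delta^m$ annihilates many other functions, such as $x_1^m$.

AS quote the fundamental solution from Aronszajn et al. (1983) and state this last step without proof. The usual way to supply it has three stages:

1. Deduce that the low-order moments of $\mu$ vanish.
2. Use this cancellation to estimate $\nabla^m(\Phi*\mu)$ at infinity.
3. Apply a Liouville theorem, or the density of test functions in the energy space.

We show that all three can be dropped.

### 1.2 The Proposed Approach

Cut $\Phi$ off smoothly at radius $R$ and call the result $\Phi_R$. This is the classical parametrix of Schwartz (1966). It satisfies

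$$\delta=(-\Delta)^m\Phi_R+k_R,$$

where $k_R$ is a test function, and scaling shows that $\|k_R\|_2\to0$. Convolving with $D$ gives $D=\Phi_R*\mu+k_R*D$. Hence, for $|\alpha|=m$,

$$\|\partial^\alpha(D-\Phi_R*\mu)\|_\infty\le\|k_R\|_2\,\|\partial^\alpha D\|_2\longrightarrow0 .$$

So every $m$th derivative of $D-\Phi*\mu$ vanishes, as required.

Appendix C.1 contains the full proof of the main theorem, including the computation of $\Phi$. It uses only the elementary facts of Appendix A. The later appendices prove supplementary results, and Appendix B compares the argument with earlier ones.

**Notation:** Fix integers $m,n\ge1$ and a penalty weight $\lambda>0$. Derivatives are taken in the sense of distributions. For open $\mathcal X\subseteq\mathbb R^n$, the Beppo-Levi space $\mathrm{BL}(\mathcal X)$ consists of the locally integrable functions whose derivatives of order $m$ lie in $L^2(\mathcal X)$. Put

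$$\langle f,g\rangle_{\mathcal X}=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\int_{\mathcal X}\partial^\alpha f\,\partial^\alpha g,\qquad [f]_{\mathcal X}^2=\langle f,f\rangle_{\mathcal X}=\int_{\mathcal X}\|\nabla^mf\|^2 .$$

We omit $\mathcal X$ when it is $\mathbb R^n$. The polynomials of degree less than $m$ form the space $\mathcal P_{m-1}$. With $r=\|x\|$, the polyharmonic kernel is

$$\psi(x)=\psi_{2m-n}(x)=\begin{cases}r^{2m-n}&\text{if }2m<n\text{ or }n\text{ is odd},\\ r^{2m-n}\ln r&\text{if }2m\ge n\text{ and }n\text{ is even}.\end{cases}$$

Let $\sigma_n$ be the area of the unit sphere in $\mathbb R^n$, with $\sigma_1=2$, and set

$$\kappa=\sigma_n\,2^{m-1}(m-1)!\prod_{\substack{1\le j\le m\\ 2j\ne n}}(2j-n),\qquad \varrho=1/\kappa,\qquad \Phi=(-1)^m\varrho\,\psi .$$

## 2 LSGAN with a Higher-order Gradient Penalty

We begin with the finite-sample problem, which is a regularized form of the loss of Mao et al. (2017). Let $2m>n$, so that the elements of $\mathrm{BL}$ are continuous (Appendix C.2). Given centers $c_1,\dots,c_N\in\mathbb R^n$ and labels $y\in\mathbb R^N$, the cost is

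$$\mathcal L^{\mathrm{LS}}(D)=\sum_{i=1}^N\big(D(c_i)-y_i\big)^2+\lambda[D]^2 .$$

Choose a basis $(P_\ell)$ of $\mathcal P_{m-1}$. Define $A_{ij}=\psi(c_i-c_j)$, with $\psi(0)=0$, and $B_{i\ell}=P_\ell(c_i)$.

**Theorem 2.1.** *The **optimal Poly-LSGAN discriminators** are exactly the functions $\sum_iw_i\psi(\cdot-c_i)+\sum_\ell v_\ell P_\ell$ with*

$$\begin{bmatrix}A+(-1)^m\lambda\kappa I&B\\ B^{\mathrm T}&0\end{bmatrix}\begin{bmatrix}w\\ v\end{bmatrix}=\begin{bmatrix}y\\ 0\end{bmatrix}.\tag{1}$$

*This system always has a solution. The solution is unique if and only if $B$ has full column rank.*

This is the classical smoothing-spline theorem (Duchon, 1977; Wahba, 1990), and the whole-space form of Theorem 2.1 of AS. The invertibility of $A$ required there is unnecessary. Appendix D derives the result from the truncated kernel.

## 3 WGAN with a Higher-order Gradient Penalty

Let $p_d,p_g$ be probability densities that vanish outside an open convex set $\mathcal X$. This covers both domains that occur in AS: the interior of the convex hull of the supports, and $\mathbb R^n$, on which they define the Beppo-Levi space. The discriminator loss is

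$$\mathcal L(D)=\mathbb E_{p_g}[D]-\mathbb E_{p_d}[D]+\lambda[D]_{\mathcal X}^2 .$$

We minimize it over the *admissible* functions, namely those $D\in\mathrm{BL}(\mathcal X)$ that are integrable against both densities.

### 3.1 The Optimal Discriminator

Whenever $(p_g-p_d)*\psi$ appears, we assume that this integral converges absolutely at one point at least. Without that assumption the closed form has no meaning. With it, $|p_g-p_d|*|\psi|$ is locally integrable (Appendix A).

**Theorem 3.1** (the main theorem of AS).

*(a) The kernel is a fundamental solution: $\Delta^m(\varrho\psi)=\delta$.*

*(b) Every **optimal discriminator** satisfies*

$$\Delta^mD=\frac{(-1)^{m+1}}{2\lambda}(p_g-p_d)\quad\text{in }\mathcal X.\tag{2}$$

*(c) A particular solution of (2) is*

$$D_p^*=\frac{(-1)^{m+1}\varrho}{2\lambda}\,(p_g-p_d)*\psi .$$

*(d) Suppose that $\mathcal X=\mathbb R^n$ or $n=1$. Then every optimal discriminator equals $D_p^*+P$ for some $P\in\mathcal P_{m-1}$. If an optimal discriminator exists, then every admissible function of this form is optimal.*

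The proof is in Appendix C.1. The statement differs from the printed one in two places. First, we include the factor $\varrho$ in $D_p^*$, as AS do in their appendix on sample estimates. Second, AS place no condition on $\mathcal X$ in (d). Theorem 4.1 shows that (d) is false on every domain that we have excluded.

### 3.2 Existence and the Optimal Generator

The theorem of AS presupposes a minimizer. The truncation also tells us when there is one.

**Theorem 3.2.** *Let $\mathcal X=\mathbb R^n$. Suppose that $p_d$ and $p_g$ have finite moments of order $2m$ and, if $2m\le n$, are square-integrable. Then every $D\in\mathrm{BL}$ is admissible.*

*If some moment of order less than $m$ differs between $p_d$ and $p_g$, then $\inf\mathcal L=-\infty$. Otherwise $D_p^*\in\mathrm{BL}$ and*

$$\mathcal L(D)=\lambda[D-D_p^*]^2-\lambda[D_p^*]^2,\tag{3}$$

*so $D_p^*$ is optimal. Within this class, the unique **optimal generator density** for the cost $-\inf_D\mathcal L(D)$ is $p_g=p_d$.*

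The proof is in Appendix C.2. The last assertion recovers the optimal density in Theorem 3.2 of AS.

## 4 Interpreting the Role of the Domain

If $\mathcal X$ has a boundary, a minimizer satisfies natural boundary conditions that $D_p^*$ need not meet. For example, let $\mathcal X$ be the unit disk, and take

$$m=1,\qquad \lambda=\tfrac12,\qquad p_d=\frac{1+x_1}{\pi},\qquad p_g=\frac1\pi .$$

The function $D^*=x_1(3-r^2)/(8\pi)$ solves (2) and has zero normal derivative, so it is optimal by Green's formula. However,

$$\partial_1D^*(0)=\frac3{8\pi},\qquad \partial_1D_p^*(0)=\frac1{2\pi^2}\int_{\mathcal X}\frac{y_1^2}{\|y\|^2}\,dy=\frac1{4\pi}.$$

Thus $D^*-D_p^*$ is not constant. The same failure occurs for every order and every proper convex domain.

**Theorem 4.1.** *Let $n\ge2$ and $m\ge1$, and let $\mathcal X\ne\mathbb R^n$ be nonempty, open and convex. There are bounded densities, positive exactly on $\mathcal X$ and with all moments finite, for which optimal discriminators exist but none belongs to $D_p^*+\mathcal P_{m-1}$.*

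The proof is in Appendix C.3.

## 5 Discussion and Conclusions

The closed form of the optimal discriminator follows from one identity for the truncated kernel. Its remainder is controlled by the quantity that the loss penalizes, so the behavior of the potential at infinity never has to be studied. The same argument covers decaying, logarithmic and growing kernels.

Two qualifications matter when the formula is used. For $n\ge2$, it describes the optimum of the whole-space penalty. For $m\ge2$, it describes an optimum only when the low-order moments agree. For two Gaussians with different means, for instance, $D_p^*$ still solves (2), but the loss is unbounded below along linear functions. Neither qualification bears on the empirical performance that AS report for $D_p^*$.

# Appendix

## A Mathematical Preliminaries

We use the expansion $\Delta^m=\sum_{|\alpha|=m}\frac{m!}{\alpha!}\partial^{2\alpha}$ and three elementary facts.

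**(P1)** If one of two distributions has compact support, their convolution is defined, and a derivative of it may be placed on either factor.

**(P2)** On a connected open set, a distribution whose derivatives of order $m$ all vanish belongs to $\mathcal P_{m-1}$.

**(P3)** Let $f$ be smooth away from $0$, with $f=o(r^{1-n})$ at $0$ and a locally integrable pointwise gradient. Then this is also its distributional gradient. Indeed, integration by parts outside the ball of radius $\varepsilon$ leaves a boundary term that tends to $0$ with $\varepsilon$.

**The convolution in Theorem 3.1:** For each ball $K$ and point $x_0$,

$$\int_K|\psi(x-y)|\,dx\le C\big(1+|\psi(x_0-y)|\big).$$

The left side is locally bounded in $y$, and $\psi(x-y)/\psi(x_0-y)\to1$ uniformly on $K$ as $\|y\|\to\infty$, which proves the bound. So if $\mu$ has finite total variation and $|\psi|*|\mu|$ is finite at one point, then $|\psi|*|\mu|$ is locally integrable. The left side is also at most $C(1+\|y\|^{2m})$, so a finite absolute moment of order $2m$ suffices as well.

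## B Related Works

**Splines and Native Spaces:** Duchon (1977) works on the Fourier side. Wendland (2005, §10.5) identifies $\mathrm{BL}$ with the native space of $\psi$ for $2m>n$, using generalized Fourier transforms and the density of test functions (his Theorem 10.40). Fasshauer and Ye (2011) and Unser (2026) construct native spaces for general operators. The recent representer theorem of Kalogridis et al. (2026) also builds on the reproducing-kernel structure. These theories give much more than Theorem 3.1, and our proof uses none of them.

**The Liouville Route:** The shortest complete alternative that we know is the three-stage argument of Section 1.1. For compactly supported $\mu$, its second stage is a Taylor expansion of the kernel at infinity; Hangelbroek et al. (2026, Lemma 3.3) prove an estimate of this type. Unbounded supports need further tail estimates. That route also needs Steps 1 and 2 of Appendix C.1, which are classical. Our Steps 3 and 4 replace everything else in it by a change of variables and one inequality.

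**Truncated Fundamental Solutions:** Identity (4) below is Schwartz's parametrix, a standard tool for local regularity. Letting the truncation radius grow is also known. The closest result is that of Caristi et al. (2008, Theorem 2.4); see also Ngô and Ye (2020, §5). For $n>2m$, it represents solutions of $(-\Delta)^mu=\mu\ge0$ as potentials, under a condition on the averages of $u$ over large annuli. Our contribution is to differentiate $m$ times before passing to the limit. Finite energy then replaces the condition on annuli, and no restriction on $m$, $n$ or the sign of $\mu$ remains.

## C Optimality of Poly-WGAN

With $\mu=(p_d-p_g)/(2\lambda)$, we have

$$\mathcal L(D)=\lambda[D]_{\mathcal X}^2-2\lambda\int D\mu,\qquad D_p^*=\Phi*\mu,$$

and equation (2) reads $(-\Delta)^mD=\mu$.

### C.1 The Optimal Discriminator: Proof of Theorem 3.1

**Step 1: The fundamental solution.** Write $a'=a$ for $a\ne0$, and $0'=1$. By (P3), $\nabla\psi_{2-n}=(2-n)'\,x/r^n$. For a test function $\eta$, polar coordinates give $\int r^{-n}\,x\cdot\nabla\eta\,dx=-\sigma_n\eta(0)$. Hence

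$$\Delta\psi_{2-n}=(2-n)'\,\sigma_n\,\delta .$$

Now let $j\ge2$ and $a=2j-n$. Then (P3) applies to $\psi_a$ and to its first derivatives, so $\Delta\psi_a$ can be computed pointwise from

$$\Delta r^a=(2j-2)\,a\,r^{a-2},\qquad \Delta(r^a\ln r)=(2j-2)\,a\,r^{a-2}\ln r+(2j-2+a)\,r^{a-2}.$$

Thus $\Delta\psi_a=(2j-2)\,a'\,\psi_{a-2}$, plus a polynomial of degree $a-2<2j-2$ when $a$ is positive and even. Since $\Delta^{j-1}$ annihilates that polynomial,

$$\Delta^j\psi_a=(2j-2)\,a'\,\Delta^{j-1}\psi_{a-2}.$$

Induction gives $\Delta^m\psi=\kappa\delta$, that is, $(-\Delta)^m\Phi=\delta$. This proves (a). Part (c) follows by Fubini's theorem:

$$\int(\Phi*\mu)\,(-\Delta)^m\eta=\int\mu(y)\int\Phi(x-y)\,(-\Delta)^m\eta(x)\,dx\,dy=\int\mu\eta .$$

**Step 2: The first variation.** Let $D$ be optimal and $\eta\in C_c^\infty(\mathcal X)$. The quadratic $t\mapsto\mathcal L(D+t\eta)$ is minimal at $t=0$, so $\langle D,\eta\rangle_{\mathcal X}=\int\mu\eta$. This says that $(-\Delta)^mD=\mu$ in $\mathcal X$, which is (b).

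**Step 3: The truncation.** Fix an even $\chi\in C_c^\infty(\mathbb R^n)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Put $\Phi_R=\chi(\cdot/R)\,\Phi$ and $k_R=(-\Delta)^m(\Phi-\Phi_R)$. Then

$$\delta=(-\Delta)^m\Phi_R+k_R .\tag{4}$$

The function $k_R$ is smooth because $\Phi-\Phi_R$ is smooth, and it has compact support by (4). The definition of $\psi$ gives

$$\Phi(Rx)=R^{2m-n}\big(\Phi(x)+q(x)\ln R\big),\tag{5}$$

where $q$ is either zero or a polynomial of degree $2m-n<2m$. Multiply (5) by $1-\chi(x)$ and apply $(-\Delta)^m$. Since $\Delta^mq=0$, we obtain

$$k_R(Rx)=R^{-n}\big(k_1(x)+h(x)\ln R\big),\qquad h=-(-\Delta)^m(\chi q)\in C_c^\infty .$$

Therefore

$$\|k_R\|_2=R^{-n/2}\,\|k_1+h\ln R\|_2\longrightarrow0\qquad(R\to\infty).\tag{6}$$

**Step 4: The polynomial.** Let $\mathcal X=\mathbb R^n$ and let $D$ be optimal. Convolve (4) with $D$. By (P1) and Step 2, $D=\Phi_R*\mu+k_R*D$. For $|\alpha|=m$, the Cauchy–Schwarz inequality and (6) give

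$$\|\partial^\alpha(D-\Phi_R*\mu)\|_\infty=\|k_R*\partial^\alpha D\|_\infty\le\|k_R\|_2\,\|\partial^\alpha D\|_2\longrightarrow0 .$$

By dominated convergence, $\Phi_R*\mu\to D_p^*$ in $L^1_{\mathrm{loc}}$. Hence $\partial^\alpha(D-D_p^*)=0$, and $D-D_p^*\in\mathcal P_{m-1}$ by (P2).

Conversely, let $Q\in\mathcal P_{m-1}$ be such that $D+Q$ is admissible. The function $t\mapsto\mathcal L(D+tQ)$ is affine and bounded below, hence constant. So $D+Q$ is optimal.

Finally, let $n=1$ and let $\mathcal X$ be an interval. Extending $D^{(m)}$ by zero and integrating $m$ times extends $D$ to $\mathbb R$ with the same loss, as for natural splines. Restriction to $\mathcal X$ never increases the loss. The extension of a minimizer is therefore a minimizer on $\mathbb R$, and the preceding argument applies. This proves (d). ∎

### C.2 Existence and the Generator: Proof of Theorem 3.2

By repeated use of (P3), the derivatives $\partial^\alpha\Phi_R$ of order $m$ are compactly supported functions of size $O\big(r^{m-n}(1+|\ln r|)\big)$. They lie in $L^1$, and also in $L^2$ if $2m>n$. Convolving (4) with any $f\in\mathrm{BL}$ gives

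$$f=(-1)^m\sum_{|\alpha|=m}\frac{m!}{\alpha!}\,\partial^\alpha\Phi_R*\partial^\alpha f\;+\;k_R*f .\tag{7}$$

The sum lies in $L^2$. If $2m>n$, it is also bounded and continuous, so $f$ has a continuous representative, which we always use. The last term is smooth, and its $m$th derivatives are bounded by $\|k_R\|_2[f]$. Its Taylor polynomial $T\in\mathcal P_{m-1}$ at $0$ therefore satisfies

$$|(k_R*f)(x)-T(x)|\le C_{m,n}\,\|k_R\|_2\,[f]\,\|x\|^m .\tag{8}$$

**Lemma C.1.** *Let $\nu$ be a finite signed measure that has a finite absolute moment of order $2m$ and annihilates $\mathcal P_{m-1}$. If $2m\le n$, suppose also that $\nu$ has an $L^2$ density. Then $u=\Phi*\nu$ belongs to $\mathrm{BL}$, and $\langle u,f\rangle=\int f\,d\nu$ for every $f\in\mathrm{BL}$.*

*Proof.* By Young's inequality, $u_R=\Phi_R*\nu$ belongs to $\mathrm{BL}$. Integrate (7) against $\nu$. Since $\Phi_R$ is even, Fubini's theorem turns the sum into $\langle u_R,f\rangle$. Since $\int T\,d\nu=0$, (8) and (6) give

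$$\Big|\int f\,d\nu-\langle u_R,f\rangle\Big|\le\varepsilon_R\,[f],\qquad\varepsilon_R\to0,\tag{9}$$

where $\varepsilon_R$ does not depend on $f$.

Apply (9) at radii $R$ and $S$ to $f=u_R-u_S$. This gives $[u_R-u_S]\le\varepsilon_R+\varepsilon_S$, so the $m$th derivatives of $u_R$ converge in $L^2$. Their limits are the derivatives of $u$, because $u_R\to u$ in $L^1_{\mathrm{loc}}$. Now let $R\to\infty$ in (9). ∎

Under the hypotheses of Theorem 3.2, (7) and (8) show that every element of $\mathrm{BL}$ is admissible. If $\int P\mu\ne0$ for some $P\in\mathcal P_{m-1}$, then $\mathcal L(tP)=-2\lambda t\int P\mu$ is unbounded below. Otherwise Lemma C.1 gives $\int D\mu=\langle D_p^*,D\rangle$, and completing the square yields (3).

The generator cost is therefore $+\infty$ in the first case and $\lambda[D_p^*]^2$ in the second. It vanishes only if $D_p^*\in\mathcal P_{m-1}$, which forces $\mu=(-\Delta)^mD_p^*=0$. It does vanish when $\mu=0$. ∎

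### C.3 Domains with a Boundary: Proof of Theorem 4.1

We use one published result, here only: for a connected open set $\mathcal X$, the quotient $\mathrm{BL}(\mathcal X)/\mathcal P_{m-1}$ is complete under $[\cdot]_{\mathcal X}$ (Deny and Lions, 1954; Maz'ya, 2011, §1.1.13).

**The densities.** Take $\phi\in C_c^\infty(\mathcal X)$ with $\int\phi=1$, and put $\nu=\partial_1^m\phi$. The functional $f\mapsto\int f\nu=(-1)^m\int\phi\,\partial_1^mf$ is bounded by a multiple of $[f]_{\mathcal X}$. The Riesz representation theorem gives $U\in\mathrm{BL}(\mathcal X)$ with

$$\langle U,f\rangle_{\mathcal X}=\int f\nu\qquad\text{for all }f\in\mathrm{BL}(\mathcal X).$$

On $\mathcal X$, set

$$g=\frac{e^{-r^2}}{1+|U|},\qquad p_d=c\,(g+\nu^+),\qquad p_g=c\,(g+\nu^-).$$

One constant $c>0$ normalizes both densities, because $\int\nu=0$. Let $\beta=c/(2\lambda)$. Then $\beta U$ is admissible, and completing the square shows that the minimizers form the set $\beta U+\mathcal P_{m-1}$. Also $D_p^*=\beta u$, where $u=\Phi*\nu$ is smooth.

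**The contradiction.** Suppose that $U-u\in\mathcal P_{m-1}$ on $\mathcal X$. By Lemma C.1,

$$[u]_{\mathcal X}^2=\langle U,u\rangle_{\mathcal X}=\int u\nu=[u]^2 .$$

So $\partial_1^mu$ vanishes on an open half-space $\{x\cdot e>b\}$ disjoint from $\mathcal X$. Such a half-space exists by convexity.

Away from $0$, the function $F=\partial_1^{2m}\Phi$ is smooth and even, and by (5) it is homogeneous of degree $-n$. For $x\cdot e>0$ and large $t$,

$$0=t^n(\partial_1^mu)(tx)=\int F(x-y/t)\,\phi(y)\,dy\longrightarrow F(x).$$

By evenness and continuity, $F=0$ on $\mathbb R^n\setminus\{0\}$. Hence $s\mapsto\psi(s,1,0,\dots,0)$ is an even polynomial. But as $s\to+\infty$, this function is asymptotic either to $s^{2m-n}$ with $2m-n$ negative or odd, or to $s^{2m-n}\ln s$. No even polynomial behaves in this way. ∎

## D Optimality of Poly-LSGAN

We prove Theorem 2.1. Given $(w,v)$ with $B^{\mathrm T}w=0$, let $s=\sum_iw_i\psi(\cdot-c_i)+\sum_\ell v_\ell P_\ell$. Lemma C.1, applied to $\nu=(-1)^m\kappa\sum_iw_i\delta_{c_i}$, shows that $s\in\mathrm{BL}$ and

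$$\langle s,f\rangle=(-1)^m\kappa\sum_iw_if(c_i)\qquad\text{for all }f\in\mathrm{BL}.\tag{10}$$

In particular, $[s]^2=(-1)^m\kappa\,w^{\mathrm T}Aw$.

Suppose that $(w,v)$ lies in the null space of the matrix in (1). Multiplying the first block row by $(-1)^m\kappa\,w^{\mathrm T}$ gives $[s]^2+\lambda\kappa^2\|w\|^2=0$. The null space is therefore $\{0\}\times\ker B$. The matrix is symmetric and $(y,0)$ is orthogonal to this space, so (1) is solvable. The solution is unique exactly when $\ker B=\{0\}$.

For a solution of (1), we have $s(c_i)-y_i=-(-1)^m\lambda\kappa\,w_i$. By (10), the cross terms cancel when the cost is expanded about $s$:

$$\mathcal L^{\mathrm{LS}}(s+f)=\mathcal L^{\mathrm{LS}}(s)+\sum_if(c_i)^2+\lambda[f]^2 .$$

Thus the minimizers are the functions $s+f$ with $f\in\mathcal P_{m-1}$ vanishing at every center. These are exactly the functions given by the solutions of (1). ∎
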